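# ON ALMOST SURE REPRESENTATIONS OF RANDOM FUNCTIONS CONVERGING IN PROBABILITY AT A REGION

Claude

*Autonomous unpublished manuscript*

A sequence of random functions can be a lower semicontinuous approximation in probability at a region $X$ although none of its subsequences is one almost surely. The paper asks whether the whole sequence can be made to converge almost surely by changing the dependence between the functions, each of them keeping its distribution. Let $X$ be analytic, let the limit be a real-valued lower semicontinuous random function, and let the probability space be atomless. We show that this is possible for every approximating sequence if and only if $X$ is open, or $X$ is an $F_\sigma$ set and the restriction of the limit to $X$ is discretely distributed. The same criterion holds for epi-convergence and, if the limit is continuous, for continuous convergence. For a deterministic limit and an analytic region, we also determine the largest attainable probability of lower semicontinuous approximation.

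*Keywords:* continuous convergence, epi-convergence, Skorokhod representation, random closed sets, stochastic programming

*AMS Subject Classification:* 90C15, 60B10, 60D05, 28A05

## 1. INTRODUCTION

An optimization problem with estimated data is solved through a sequence of random surrogate problems. The quality of their solutions depends on one-sided convergence properties of the objective functions. Usually these are needed only at a subset $X$ of the decision space, the convergence region. If they hold almost surely, deterministic stability theory applies to each realization (cf. [12]). If they hold only in probability, one would like to return to the almost sure setting.

The customary way back is a passage to subsequences (cf. [13]). Vogel and Lachout [17] discovered that this way is closed for restricted regions. They gave a lower semicontinuous approximation in probability to the zero function at $X=\{0\}$ which has no almost surely approximating subsequence.

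The functions in their example are independent and identically distributed, and each vanishes near the origin. If they were all equal, they would converge almost surely at $X$. This suggests a question. *Is the gap between the two notions always caused by the dependence between the functions, so that another coupling removes it?*

For convergence in distribution in a Polish space, suitable couplings are provided by Skorokhod's theorem [2, 15]. This covers epi-convergence on the entire space [14]. One-sided convergence in distribution is studied in [3, 4, 6, 16], and representations of subsequences in non-metric spaces in [7, 8]. We know of no representation theorem for whole sequences which takes a convergence region into account. The difficulty is that the distributions need not converge, since the functions are almost unrestricted outside $X$.

We answer the question for analytic regions, in particular for all Borel regions, and for real-valued lower semicontinuous limits on an atomless space (Theorem 6.1). At a non-closed region, convergence in probability is understood as convergence at each compact subset. For a deterministic limit, the answer is positive exactly at the $F_\sigma$ regions, which include all the closed regions of [17]. At any other analytic region there is an approximation in probability which fails with probability one under every coupling. For a random limit a second obstacle appears: unless the region is open, the limit has to be discrete on it. Thus deterministic and random original problems behave differently, even at a single point.

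Several ideas are borrowed. Our couplings use finite partitions and one common uniform variable, as in [2] and in the related constructions of [1, 8]. For open regions little more is needed. The $F_\sigma$ threshold is the counterpart of Preiss's theorem [11] that a coanalytic subset of a Polish space satisfies the converse Prokhorov theorem only if it is a $G_\delta$ set. Lemma 5.2 is a form of his example on the rationals (cf. [5, 439S]) in which all of the mass escapes. We prove it directly.

## 2. DESCRIPTION OF THE PROBLEM

Let $[\Omega,\mathcal A,P]$ be a complete probability space and $\mathbb N_0=\mathbb N\cup\{0\}$. A *random function* is a jointly measurable map $\mathbb R^p\times\Omega\to\overline{\mathbb R}$. For random functions $f_n$, $n\in\mathbb N_0$, we put
$$E_n(\omega)=\operatorname{clo}\operatorname{Epi}f_n(\cdot,\omega).$$
By the measurable projection theorem, $E_n$ is a random closed set. We write $U_\delta A$ for the open $\delta$-neighborhood of $A$ and $\overline U_\delta A$ for its closure. The Euclidean distance is $d$, and the distance to the empty set is $+\infty$. Limits of sets are taken in the sense of Kuratowski.

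**Agreement.** The limit $f_0(\cdot,\omega)$ is lower semicontinuous (l.s.c.) on $\mathbb R^p$ for each $\omega$. Whenever upper approximations or continuous convergence are considered, it is continuous.

For deterministic functions $h_n$, let $EL_*h_n$ and $EL^*h_n$ be the l.s.c. functions with epigraphs $\limsup\operatorname{Epi}h_n$ and $\liminf\operatorname{Epi}h_n$, respectively. At a set $X\subset\mathbb R^p$, the sequence $(h_n)$ is

- a *lower semicontinuous approximation* to $h_0$ if $EL_*h_n\ge h_0$ on $X$;
- an *epi-upper approximation* to $h_0$ if $EL^*h_n\le h_0$ on $X$;
- an *upper semicontinuous approximation* to $h_0$ if $(-h_n)$ is a lower one to $-h_0$.

*Epi-convergence* combines the first two properties, and *continuous convergence* combines the first and the third. For random functions, "almost surely" means that the property holds at $X$ for all $\omega$ outside a null set. In the first case we write $f_n\xrightarrow[X]{\text{l-a.s.}}f_0$.

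**Definition 2.1** ([17, Definition 4.1])**.** Let $Y\subset\mathbb R^p$ be closed, and put $E_0^Y=E_0\cap(Y\times\mathbb R)$ and
$$\mathcal D^Y_{n,l,\varepsilon}=\big(E_n\cap(\overline U_{1/l}Y\times\mathbb R)\big)\setminus U_\varepsilon E_0^Y,\qquad \mathcal H^Y_{n,\varepsilon}=E_0^Y\setminus U_\varepsilon E_n .$$
We write $f_n\xrightarrow[Y]{\text{l-prob}}f_0$ if, for all $\varepsilon>0$ and all compact $Q\subset\mathbb R^{p+1}$,
$$\lim_{l\to\infty}\limsup_{n\to\infty}P\{\mathcal D^Y_{n,l,\varepsilon}\cap Q\ne\emptyset\}=0.\tag{2.1}$$
The sequence is an *epi-upper approximation in probability* at $Y$ if, for all such $\varepsilon$ and $Q$,
$$\lim_{n\to\infty}P\{\mathcal H^Y_{n,\varepsilon}\cap Q\ne\emptyset\}=0.\tag{2.2}$$
The other three notions are derived from these two as above.

The probabilities in (2.1) decrease in $l$, so the iterated limit vanishes if and only if the double limit used in [17] does.

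**Definition 2.2.** One of these properties holds *in probability at an arbitrary set* $X$ if it holds in probability at every compact subset of $X$.

For closed $X$ the two definitions agree. This is immediate for (2.2), and Lemma 4.1 proves it for (2.1). Corollary 4.1 will give a further justification of Definition 2.2.

**Definition 2.3.** Let $g_n$, $n\in\mathbb N_0$, be random functions on a complete probability space $[\Omega',\mathcal A',P']$, with $g_0$ l.s.c. They form

i) a *version* of $(f_n)_{n\in\mathbb N_0}$ if, for each $n$ separately, $\operatorname{clo}\operatorname{Epi}g_n$ has the distribution of $E_n$;

ii) a *rearrangement* of $(f_n)_{n\in\mathbb N_0}$ if $g_n(x,\omega')=f_n(x,T_n\omega')$ for measure preserving maps $T_n:\Omega'\to\Omega$.

The same terms are used for sequences of random closed sets.

Every rearrangement is a version. It also preserves the joint distribution of all data of the $n$-th problem, such as its constraints, optimal value and selected solutions. Our positive results yield rearrangements, while our negative results exclude all versions.

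**Definition 2.4.** The function $f_0$ is *discrete on $X$* if there are countably many disjoint events of total probability one, on each of which the restriction $f_0(\cdot,\omega)|_X$ does not depend on $\omega$.

## 3. ALMOST SURE REPRESENTATION OF RANDOM CLOSED SETS

In this section $Z$ is a closed subset of a Euclidean space, and all topological notions are relative to $Z$. Let $F_n$, $n\in\mathbb N$, be random closed subsets of $Z$. Let $W(\omega)\subset Z$ be sets such that $\{Q\subset W\}\in\mathcal A$ for each compact $Q$.

**Definition 3.1.** The sequence $(F_n)$ *avoids $W$ almost surely* if $W\cap\limsup F_n=\emptyset$ a.s. It *avoids $W$ in probability* if, for each compact $Q\subset Z$,
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}P\{Q\subset W,\ F_n\cap U_\delta Q\neq\emptyset\}=0.\tag{3.1}$$

We use two standard facts. First, the closed subsets of $Z$ form a compact metrizable space in the Fell topology. In it, the sets hitting a given open set form an open class, and those hitting a given compact set form a closed class [10].

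The second fact is Choquet's capacitability theorem ([10, Chapter 2], [9, Theorem 30.13]). If $L$ is a random closed set on a complete probability space and $W$ is a deterministic analytic set, then $\{L\cap W\ne\emptyset\}$ is an event and
$$P\{L\cap W\ne\emptyset\}=\sup_{Q\subset W\text{ compact}}P\{L\cap Q\ne\emptyset\}=\inf_{V\supset W\text{ open}}P\{L\cap V\ne\emptyset\}.\tag{3.2}$$

All our couplings come from the following lemma.

**Lemma 3.1.** For each $n\in\mathbb N$, let $\mathcal P_n$ be a finite measurable partition of $\Omega$ and let $H_{n,1}\supset\dots\supset H_{n,k_n}$ be events. Then some complete probability space carries a variable $u$, uniform on $(0,1)$, and measure preserving maps $T_n$, $n\in\mathbb N_0$, into $\Omega$ with the following property. Almost surely, for all $n\in\mathbb N$ and $j\le k_n$, the point $T_n$ lies in the same cell $A\in\mathcal P_n$ as $T_0$, and
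$$T_n\in H_{n,j}\iff u<P(H_{n,j}\mid A).$$

*Proof.* Put $H_{n,0}=\Omega$, $H_{n,k_n+1}=\emptyset$ and $B_{n,A,j}=A\cap(H_{n,j}\setminus H_{n,j+1})$ for $0\le j\le k_n$. On a completed product space, take the following independent elements: $T_0$ with law $P$, a uniform variable $u$, and $Y_{n,A,j}$ with law $P(\cdot\mid B_{n,A,j})$ for each non-null $B_{n,A,j}$. Define $T_n=Y_{n,A,j}$ on the event
$$\{T_0\in A,\ \ P(H_{n,j+1}\mid A)\le u<P(H_{n,j}\mid A)\},$$
and $T_n=T_0$ if $T_0$ lies in a null cell. The displayed event has probability $P(B_{n,A,j})$ and is independent of $Y_{n,A,j}$. Hence $T_n$ has law $P$. The other assertions follow from $Y_{n,A,j}\in B_{n,A,j}$ a.s. □

For a deterministic $W$, the best possible coupling can be described exactly.

**Definition 3.2.** For open $V\subset Z$ and arbitrary $W\subset Z$, put
$$\tau(V)=\sup_{R\subset V\text{ compact}}\ \limsup_{n\to\infty}P\{F_n\cap R\ne\emptyset\},\qquad\tau(W)=\inf_{V\supset W\text{ open}}\tau(V).$$

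**Theorem 3.1.** Let $W$ be deterministic.

i) There is a rearrangement $(F_n')$ such that $W\cap\limsup F_n'=\emptyset$ on an event of probability at least $1-\tau(W)$.

ii) If $W$ is analytic, every version $(F_n')$ satisfies $P'\{W\cap\limsup F_n'\ne\emptyset\}\ge\tau(W)$.

*Proof.* i) Choose open sets $V_1\supset V_2\supset\dots\supset W$ with $\tau(V_j)\downarrow\tau(W)$. The sets
$$R_{j,m}=\{z\in Z:\ |z|\le m,\ d(z,Z\setminus V_j)\ge1/m\}$$
are compact subsets of $V_j$. They decrease in $j$ and increase in $m$, and for fixed $j$ their interiors cover $V_j$. If $m_n\to\infty$ slowly enough, then for all large $n$,
$$P\{F_n\cap R_{j,m_n}\ne\emptyset\}\le\tau(V_j)+1/m_n,\qquad j\le m_n.$$
Apply Lemma 3.1 with the trivial partition and $H_{n,j}=\{F_n\cap R_{j,m_n}\ne\emptyset\}$, $j\le m_n$. Put $F_n'=F_n\circ T_n$.

Suppose that $u>\tau(W)$, and fix $j$ with $u>\tau(V_j)$. For large $n$ we have $u\ge P(H_{n,j})$, hence $F_n'\cap R_{j,m_n}=\emptyset$. Thus each point of $V_j$ has a neighborhood which $F_n'$ eventually misses. So $\limsup F_n'$ misses $V_j\supset W$.

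ii) The set $L=\limsup F_n'$ is a random closed set. It hits every compact $R$ which is hit by infinitely many $F_n'$. For $R\subset V$, Fatou's lemma gives
$$P'\{L\cap V\ne\emptyset\}\ge\limsup_nP\{F_n\cap R\ne\emptyset\}.$$
Hence $P'\{L\cap V\ne\emptyset\}\ge\tau(V)$ for each open $V$, and (3.2) completes the proof. □

**Proposition 3.1.** Let $W$ be deterministic and $\sigma$-compact. If $(F_n)$ avoids $W$ in probability, then $\tau(W)=0$. Consequently, a rearrangement avoids $W$ almost surely.

*Proof.* Write $W=\bigcup_iQ_i$ with $Q_i$ compact, and let $\eta>0$. Choose $\delta_i>0$ with
$$\limsup_nP\{F_n\cap U_{\delta_i}Q_i\ne\emptyset\}<\eta2^{-i}.$$
A compact subset of $V=\bigcup_iU_{\delta_i}Q_i$ is covered by finitely many of these neighborhoods. Therefore $\tau(V)\le\eta$. □

**Proposition 3.2.** Let $W$ be deterministic and analytic. Then $(F_n)$ avoids $W$ in probability if and only if each subsequence contains a further subsequence with a version avoiding $W$ almost surely.

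*Proof.* i) Assume (3.1). Each subsequence contains a further one which converges in distribution, for the Fell topology, to some random closed set $L$. Along it, for compact $Q\subset W$,
$$P\{L\cap Q\ne\emptyset\}\le\liminf_nP\{F_n\cap U_\delta Q\ne\emptyset\}\longrightarrow0\qquad(\delta\downarrow0).$$
By (3.2), there are open sets $V\supset W$ with $P\{L\cap V\neq\emptyset\}$ arbitrarily small. Along the same subsequence, $\limsup_nP\{F_n\cap R\ne\emptyset\}\le P\{L\cap R\ne\emptyset\}$ for compact $R$. So this subsequence has $\tau(W)=0$, and Theorem 3.1 i) applies.

ii) Suppose that (3.1) fails. Then there are a compact $Q\subset W$, a number $\alpha>0$ and indices $n_k\uparrow\infty$ with $P\{F_{n_k}\cap U_{1/k}Q\ne\emptyset\}\ge\alpha$. Each open $V\supset W$ contains some compact set $\overline U_\delta Q$. Hence every subsequence of $(F_{n_k})$ has $\tau(W)\ge\alpha$, and Theorem 3.1 ii) applies. □

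If $W$ is open, it may be random.

**Theorem 3.2.** Let $W(\omega)$ be open for each $\omega$, and let $(F_n)$ avoid $W$ in probability. Then there are measure preserving maps $T_n$, $n\in\mathbb N_0$, such that $(F_n\circ T_n)$ avoids $W\circ T_0$ almost surely.

*Proof.* Enumerate as $R_1,R_2,\dots$ the closed balls with rational radii and centers in a countable dense subset of $Z$. Put
$$G_r=\{R_r\subset W\},\qquad N_{n,r}=G_r\cap\{F_n\cap R_r\ne\emptyset\}.$$
By (3.1), $P(N_{n,r})\to0$ for each $r$. Let $\mathcal P_n$ be the partition generated by $G_1,\dots,G_{m_n}$, and let $H_{n,1}=\bigcup_{r\le m_n}N_{n,r}$. If $m_n\to\infty$ slowly enough, then $P(H_{n,1}\mid A)\le1/m_n$ for all large $n$ and all non-null $A\in\mathcal P_n$.

Apply Lemma 3.1 with $k_n=1$. Since $u>0$, almost surely $T_n\notin H_{n,1}$ for all large $n$. Given $z\in W(T_0)$, choose $r$ with $z\in\operatorname{int}R_r$ and $T_0\in G_r$. For large $n$ we have $T_n\in G_r$ and $T_n\notin N_{n,r}$, so $F_n(T_n)$ misses $R_r$. Hence $z\notin\limsup F_n(T_n)$. □

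## 4. ALMOST SURE REPRESENTATION OF RANDOM FUNCTIONS

We now apply Section 3 to the set
$$W_0(\omega)=(X\times\mathbb R)\setminus E_0(\omega)=\{(x,t):\ x\in X,\ t<f_0(x,\omega)\}.$$
By definition, $f_n\xrightarrow[X]{\text{l-a.s.}}f_0$ means that $(E_n)$ avoids $W_0$ almost surely. The same relation holds in probability.

**Lemma 4.1.** Let $Y\subset X$ be closed in $\mathbb R^p$. Then (2.1) holds for all $\varepsilon$ and $Q$ if and only if $(E_n)$ and $W_0$ satisfy (3.1) for all compact $Q\subset Y\times\mathbb R$. Consequently, $f_n\xrightarrow[X]{\text{l-prob}}f_0$ if and only if $(E_n)$ avoids $W_0$ in probability.

*Proof.* i) Assume (2.1), and let $Q\subset Y\times\mathbb R$ be compact. Then $\{Q\subset W_0\}=\{d(Q,E_0^Y)>0\}$. Given $\eta>0$, choose $\varepsilon\in(0,1)$ with $P\{0<d(Q,E_0^Y)<2\varepsilon\}<\eta$. If $1/l\le\varepsilon$ and $d(Q,E_0^Y)\ge2\varepsilon$, then
$$E_n\cap U_{1/l}Q\subset\mathcal D^Y_{n,l,\varepsilon}\cap\overline U_1Q.$$
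So the limit in (3.1) is at most $\eta$.

ii) Assume (3.1) for the compact subsets of $Y\times\mathbb R$. Fix $\varepsilon>0$ and a compact $Q\subset\mathbb R^{p+1}$. Write $Q\cap(Y\times\mathbb R)$ as a finite union of compact sets $Q_i$ of diameter less than $\varepsilon/2$, and let $\delta<\varepsilon/2$. By compactness, $Q\cap(\overline U_{1/l}Y\times\mathbb R)\subset\bigcup_iU_\delta Q_i$ for large $l$.

For such $l$, a point $z\in\mathcal D^Y_{n,l,\varepsilon}\cap Q$ belongs to some $E_n\cap U_\delta Q_i$. Then $Q_i\subset U_\varepsilon\{z\}$, and this ball misses $E_0^Y$. Hence $Q_i\subset W_0$, and
$$P\{\mathcal D^Y_{n,l,\varepsilon}\cap Q\ne\emptyset\}\le\sum_iP\{Q_i\subset W_0,\ E_n\cap U_\delta Q_i\ne\emptyset\}.$$
Letting $n\to\infty$, $l\to\infty$ and $\delta\downarrow0$, in this order, gives (2.1).

The last assertion follows because a compact subset of $X\times\mathbb R$ projects onto a compact subset of $X$, and (3.1) is trivial for all other compact sets. □

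**Theorem 4.1.** Let $X$ be open, or let $X$ be an $F_\sigma$ set and $f_0$ be discrete on $X$. Suppose that $(f_n)$ is a lower semicontinuous approximation, is epi-convergent, or is continuously convergent to $f_0$ in probability at $X$. Then a rearrangement has the same property almost surely at $X$.

*Proof.* In both cases $X=\bigcup_iK_i$ with increasing compact sets $K_i$.

i) We first express each property as avoidance of a set. For the lower approximation this is Lemma 4.1. For the upper approximation, apply that lemma to $(-f_n)$.

For the epi-upper approximation, enumerate the open balls of $\mathbb R^{p+1}$ with rational centers and radii as $O_1,O_2,\dots$. In the space $\mathbb N$, put
$$F_n^*=\{r:\ E_n\cap O_r=\emptyset\},\qquad W^*=\{r:\ E_0\cap(X\times\mathbb R)\cap O_r\ne\emptyset\}.$$
Then $W^*\cap\limsup F_n^*=\emptyset$ says that $E_0\cap(X\times\mathbb R)\subset\liminf E_n$. This is the epi-upper approximation at $X$.

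Assume (2.2) at every $K_i$, and let $O_r=U_\rho\{c\}$. The events
$$G_i=\{\exists z\in E_0^{K_i}:\ |z-c|\le\rho-1/i\}$$
increase to $\{r\in W^*\}$. On $G_i\cap\{r\in F_n^*\}$, the set $\mathcal H^{K_i}_{n,1/i}$ meets $\operatorname{clo}O_r$. Therefore $P\{r\in W^*\cap F_n^*\}\to0$ for each $r$. Compact subsets of $\mathbb N$ are finite, so $(F_n^*)$ avoids $W^*$ in probability.

ii) If two properties are required, place their underlying spaces in two parallel hyperplanes of $\mathbb R^{p+2}$ and take unions. In every case we obtain a space $Z$ and sets $F_n$ which avoid a set $W$ in probability. It suffices to find measure preserving maps $T_n$ such that $(F_n\circ T_n)$ avoids $W\circ T_0$ almost surely. The set $W(\omega)$ is $\sigma$-compact and depends only on $f_0(\cdot,\omega)|_X$. It is open in $Z$ if $X$ is open.

iii) For open $X$, apply Theorem 3.2. Otherwise, let $A_i$ be the non-null events from Definition 2.4. Under $P(\cdot\mid A_i)$, the set $W$ is deterministic and (3.1) remains valid. Proposition 3.1 provides suitable maps into $A_i$ on a probability space $\Omega_i'$. The disjoint union of these spaces, with weights $P(A_i)$, gives the rearrangement. □

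For deterministic original problems we obtain the following characterizations.

**Corollary 4.1.** Let $f_0$ be deterministic and $X$ be analytic. Define $\tau$ with $F_n=E_n$.

i) The largest probability with which a version is a lower semicontinuous approximation to $f_0$ at $X$ equals $1-\tau(W_0)$. It is attained by a rearrangement.

ii) If $X$ is an $F_\sigma$ set, then $f_n\xrightarrow[X]{\text{l-prob}}f_0$ if and only if some version satisfies $g_n\xrightarrow[X]{\text{l-a.s.}}f_0$.

iii) In general, $f_n\xrightarrow[X]{\text{l-prob}}f_0$ if and only if each subsequence contains a further subsequence with such a version.

*Proof.* The set $W_0$ is analytic, and it is $\sigma$-compact in case ii). Combine Lemma 4.1 with Theorem 3.1 and Propositions 3.1 and 3.2. The versions in Proposition 3.2 were constructed as rearrangements, so they yield versions of the functions. □

Statement iii) shows that Definition 2.2 is not artificially weak. Consider any notion of approximation to a deterministic limit at an analytic region with three properties: it depends only on the distributions of the $E_n$, it follows from almost sure approximation, and it holds whenever each subsequence has a further subsequence for which it holds. By iii), every such notion follows from ours.

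## 5. APPROXIMATIONS WITHOUT REPRESENTATION

Throughout this section $f_0$ is real-valued. It is then bounded below on bounded sets, and so is almost every realization of the limit $g_0$ in any version. Both counterexamples lower $f_0$ at a single point outside $X$.

**Lemma 5.1.** Let $f_n\le f_0$ be random functions. Suppose that $f_n$ differs from $f_0$ only on an event $A_n$, and there only at a random point $\xi_n$. If
$$\lim_{\delta\downarrow0}\sup_nP(A_n\cap\{\xi_n\in U_\delta K\})=0\quad\text{for each compact }K\subset X,\tag{5.1}$$
then $(f_n)$ epi-converges to $f_0$ in probability at $X$. If $f_0$ is continuous, it also converges continuously in probability at $X$.

*Proof.* Let $Q\subset X\times\mathbb R$ be compact with projection $K$. Then
$$P\{Q\subset W_0,\ E_n\cap U_\delta Q\ne\emptyset\}\le P\{0<d(Q,E_0)<\delta\}+P(A_n\cap\{\xi_n\in U_\delta K\}).$$
So Lemma 4.1 gives the lower approximation. The sets in (2.2) are empty because $E_0\subset E_n$. For continuous $f_0$ we have $\operatorname{clo}\operatorname{Epi}(-f_n)\subset\operatorname{Epi}(-f_0)$. The same estimate, without its last term, then applies to $(-f_n)$. □

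We need Hurewicz's theorem [9, Theorem 21.18]: if $X\subset\mathbb R^p$ is analytic and not $F_\sigma$, there is a set $C\subset\mathbb R^p$, homeomorphic to the Cantor set, such that $C\setminus X$ is countable and dense in $C$.

**Lemma 5.2.** Let $X$ be analytic and not $F_\sigma$. Then there is a countable family $M$ of probability measures with finite supports in $\mathbb R^p\setminus X$ such that

a) every open set $V\supset X$ contains the support of some $\mu\in M$;

b) $\lim_{\delta\downarrow0}\sup_{\mu\in M}\mu(U_\delta K)=0$ for each compact $K\subset X$.

*Proof.* i) *Construction.* Let $C$ be as above and $D=C\setminus X=\{e_1,e_2,\dots\}$. For a finite sequence $s$ of positive integers, $|s|$ denotes its length and $si$ its extension by $i$. Recursively choose points $q_s\in D$ and closed balls $B_s$ with center $q_s$ and radius in $(0,2^{-|s|}]$ such that
$$B_{si}\subset B_s\cap U_{1/i}\{q_s\},\qquad e_{|s|+1}\notin B_{si}.\tag{5.2}$$
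This is possible because each neighborhood of $q_s$ contains infinitely many points of $D$. Along any infinite branch, the points $q_s$ converge to a point of $C\setminus D\subset X$.

Let $M_s$ be the smallest classes of finitely supported probability measures on finite sequences which obey two rules:

- The unit mass at $s$ belongs to $M_s$.
- If $\lambda\in M_{si}$, $\lambda'\in M_{sj}$, and $j>|t|$ for all $t\in\operatorname{supp}\lambda$, then $\frac12(\lambda+\lambda')\in M_s$.

The members of $M_s$ are carried by $s$ and its extensions. Their weights are dyadic, so $M_s$ is countable. Let $M$ consist of the images of the members of $M_\emptyset$ under the map $t\mapsto q_t$.

ii) *Proof of* a). Call $s$ *good* if some $\lambda\in M_s$ has $q_t\in V$ for all $t\in\operatorname{supp}\lambda$. If all the $si$ are good, then so is $s$: take a witness for $s1$, then a witness for $sj$ with $j$ large, and use the second rule.

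If $\emptyset$ were not good, there would therefore be an infinite branch with no good member. Along it, $q_s$ converges to a point of $X\subset V$. So $q_s\in V$ eventually, and the first rule makes $s$ good. This is a contradiction.

iii) *Points close to $K$.* Let $K\subset X$ be compact and non-empty. We claim that for each $m\in\mathbb N_0$ there are $\delta_m>0$ and $\kappa_m\in\mathbb N$ such that
$$d(q_t,K)<\delta_m\ \Longrightarrow\ |t|\ge m\ \text{ and }\ t_1,\dots,t_m\le\kappa_m.\tag{5.3}$$
For $m=0$ there is nothing to prove. Assume (5.3) for $m$. Let $\rho$ be the minimum of $d(q_s,K)$ over the finitely many $s$ of length $m$ with entries at most $\kappa_m$. It is positive since $q_s\notin X$. Put $\delta_{m+1}=\min\{\delta_m,\rho/2\}$.

If $d(q_t,K)<\delta_{m+1}$, then $t$ begins with one of these sequences $s$, and $t\ne s$. So $t$ begins with some $si$. By (5.2),
$$\rho\le d(q_s,K)<1/i+\rho/2,$$
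that is, $i<2/\rho$. Hence any $\kappa_{m+1}\ge\max\{\kappa_m,2/\rho\}$ will do.

iv) *Proof of* b). Fix $k\in\mathbb N$, and put $\kappa=\kappa_k$, $m=\max\{k,\kappa\}$ and $\delta=\min\{\delta_k,\delta_m\}$. By (5.3), every $t$ with $q_t\in U_\delta K$ belongs to
$$S=\{t:\ |t|\ge m,\ \ t_1,\dots,t_k\le\kappa\}.$$
We show by downward induction on $|s|\le k$ that every member of $M_s$ gives $S$ a mass of at most $2^{|s|-k}$.

This is trivial for $|s|=k$. For $|s|<k$, the unit mass at $s$ does not charge $S$. So consider $\frac12(\lambda+\lambda')$ as in the second rule. If $\lambda(S)>0$, then $j>m\ge\kappa$. All sequences in the support of $\lambda'$ have the entry $j$ at position $|s|+1\le k$, hence $\lambda'(S)=0$. Thus at most one of $\lambda(S)$ and $\lambda'(S)$ is positive. Each is at most $2^{|s|+1-k}$, which completes the induction.

Taking $s=\emptyset$ gives $\mu(U_\delta K)\le2^{-k}$ for all $\mu\in M$. □

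**Theorem 5.1.** Let $P$ be atomless, and let $X$ be analytic and not $F_\sigma$. Then there are real-valued l.s.c. random functions $f_n$, equal to $f_0$ on $X$, which converge in probability as in Lemma 5.1 and have the following property. For every version $(g_n)$, almost surely $EL_*g_n=-\infty$ at some point of $X$. In particular, every version is a lower semicontinuous approximation at $X$ with probability zero.

*Proof.* Let $(\mu_n)$ list each member of $M$ infinitely often. Since $P$ is atomless, there are random points $\xi_n\in\operatorname{supp}\mu_n$ with laws $\mu_n$. Put
$$f_n(x,\omega)=\begin{cases}\min\{f_0(x,\omega),-n\}&\text{if }x=\xi_n(\omega),\\ f_0(x,\omega)&\text{otherwise.}\end{cases}$$
Lemma 5.2 b) gives (5.1) with $A_n=\Omega$.

The set $E_n$ always meets $\operatorname{supp}\mu_n\times\{-n\}$. For any version, therefore, $\operatorname{clo}\operatorname{Epi}g_n$ almost surely meets this set for all $n$. Fix such a realization, and consider the closed set $G=\{x:EL_*g_n(x)=-\infty\}$.

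Each $\mu\in M$ has finite support and is listed infinitely often. So some $y\in\operatorname{supp}\mu$ satisfies $(y,-n)\in\operatorname{clo}\operatorname{Epi}g_n$ for infinitely many $n$, and then $y\in G$. Thus the open set $\mathbb R^p\setminus G$ contains none of the supports. By Lemma 5.2 a), it does not contain $X$. □

**Example 5.1.** The failure also occurs for continuous functions. Let $X\subset\mathbb R$ be the set of irrational numbers, let $f_0\equiv0$, and take $\xi_n$ as in the last proof. Put
$$f_n(x,\omega)=-\max\{0,\ 1-n|x-\xi_n(\omega)|\}.$$
These functions are non-positive and vanish outside $U_{1/n}\{\xi_n\}$. By Lemmas 4.1 and 5.2 b), they converge continuously in probability to $f_0$ at $X$.

Each $f_n$ has finitely many realizations. Choose one for each $n$, in any manner. The cluster points of the chosen $\xi_n$ form a closed set which meets every support in $M$, and hence meets $X$. At such a point the epi-limes inferior is $-1$. So *no choice of realizations* is a lower semicontinuous approximation at $X$.

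The second obstacle is caused by the randomness of the limit.

**Theorem 5.2.** Let $X$ be an $F_\sigma$ set which is not open, and let $f_0$ not be discrete on $X$. Then there are real-valued l.s.c. random functions $f_n$, equal to $f_0$ on $X$, which converge in probability as in Lemma 5.1, but no version satisfies $g_n\xrightarrow[X]{\text{l-a.s.}}g_0$.

*Proof.* i) Write $X$ as a countable union of compact sets. Let $K_1,K_2,\dots$ list their non-empty intersections with the closed balls having rational centers and radii. For an l.s.c. function $h$, put
$$\theta_r(h)=\arctan\inf_{K_r}h,\qquad\theta(h)=(\theta_r(h))_{r\in\mathbb N}\in\Theta=[-\pi/2,\pi/2]^{\mathbb N}.$$
The vector $\theta(h)$ is a Borel function of $\operatorname{Epi}h$. It determines $h|_X$, because $h(x)=\sup\{\inf_{K_r}h:\ x\in K_r\}$ for $x\in X$.

Let $\nu$ be the law of $\theta(f_0)$, and let $\Theta_0$ be the set of points which are not atoms of $\nu$. Since $f_0$ is not discrete on $X$, we have $\nu(\Theta_0)>0$.

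ii) Choose $x_0\in X$ and points $y_k\notin X$ with $y_k\to x_0$. Fix a countable base of open sets in $\Theta$. Let $(k_n,B_n)$ list infinitely often each pair $(k,B)$ in which $B$ is a basic set with $\nu(B)<1/k$. On the event $A_n=\{\theta(f_0)\in B_n\}$, replace the value of $f_0$ at $\xi_n=y_{k_n}$ by its minimum with $-k_n$. Call the resulting function $f_n$.

Given a compact $K\subset X$ and $k\in\mathbb N$, choose $\delta$ with $y_1,\dots,y_k\notin U_\delta K$. Then $P(A_n\cap\{\xi_n\in U_\delta K\})<1/k$ for all $n$. So (5.1) holds.

iii) Suppose that a version satisfies $g_n\xrightarrow[X]{\text{l-a.s.}}g_0$. We may replace each $g_n$ by its l.s.c. hull. Since $f_n=f_0$ on $X$, all the vectors $\theta(g_n)$, $n\in\mathbb N_0$, have law $\nu$.

Compactness of $K_r\subset X$ gives $\liminf_n\theta_r(g_n)\ge\theta_r(g_0)$ a.s. By dominated convergence, $(\theta_r(g_0)-\theta_r(g_n))^+\to0$ in $L^1$. The two variables have equal expectations, so $\theta_r(g_n)\to\theta_r(g_0)$ in $L^1$. Therefore $\theta(g_n)\to\theta(g_0)$ in probability.

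iv) Fix a listed pair $(k,B)$. Among the indices with $(k_n,B_n)=(k,B)$, choose a subsequence along which $\theta(g_n)\to\theta(g_0)$ a.s. For these indices the implication
$$\theta(g_n)\in B\ \Longrightarrow\ g_n(y_k)\le-k$$
holds a.s., since it is a Borel property of the epigraph and holds for $f_n$. As $B$ is open, $EL_*g_n(y_k)\le-k$ a.s. on $\{\theta(g_0)\in B\}$.

For each $k$, the basic sets with $\nu(B)<1/k$ cover $\Theta_0$. Hence, almost surely on $\{\theta(g_0)\in\Theta_0\}$, we have $EL_*g_n(y_k)\le-k$ for all $k$. Lower semicontinuity then yields $EL_*g_n(x_0)=-\infty<g_0(x_0)$. This happens with probability at least $\nu(\Theta_0)>0$, a contradiction. □

## 6. CHARACTERIZATION OF THE REPRESENTABLE CASES

The results of Sections 4 and 5 together answer our question.

**Theorem 6.1.** Let $P$ be atomless, let $X\subset\mathbb R^p$ be analytic, and let $f_0$ be a real-valued l.s.c. random function. The following statements are equivalent.

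a) Either $X$ is open, or $X$ is an $F_\sigma$ set and $f_0$ is discrete on $X$.

b) Whenever $f_n\xrightarrow[X]{\text{l-prob}}f_0$, some rearrangement satisfies $g_n\xrightarrow[X]{\text{l-a.s.}}g_0$.

c) Whenever $f_n\xrightarrow[X]{\text{l-prob}}f_0$, some version satisfies $g_n\xrightarrow[X]{\text{l-a.s.}}g_0$.

The equivalence remains true if lower semicontinuous approximation is replaced in b) and c) by epi-convergence. If $f_0$ is continuous, it also remains true for continuous convergence.

*Proof.* For each of the three notions, a) implies b) by Theorem 4.1, and b) implies c) trivially. If a) fails, Theorem 5.1 or Theorem 5.2 applies. It yields a sequence which converges in probability in the required sense, although no version is even a lower semicontinuous approximation almost surely. □

In particular, for a closed region with $\emptyset\ne X\ne\mathbb R^p$, the representation always exists if and only if $f_0$ is discrete on $X$. It may therefore fail already for $X=\{0\}$ and $f_0(x,\omega)=\omega$, with $\omega$ uniform on $[0,1]$.

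**Remark 6.1.** The theorem cannot be extended to arbitrary regions within the usual axioms of set theory. Under the continuum hypothesis there is an uncountable $X\subset\mathbb R$ which meets each nowhere dense set in a countable set. Such a Luzin set is not $F_\sigma$, since it contains no Cantor set.

Let $f_0\equiv0$, let $f_n\xrightarrow[X]{\text{l-prob}}f_0$, and put $I_j=[-j,-1/j]$. Take a countable dense subset $D$ of $X$. As in Proposition 3.1, cover $D\times I_j$ by neighborhoods of the segments $\{x\}\times I_j$ whose asymptotic hitting probabilities have an arbitrarily small sum. Their union contains $O\times I_j$ for some open $O\supset D$. The set $X\setminus O$ is nowhere dense, hence countable, and can be treated in the same way. Summing over $j$ gives $\tau(W_0)=0$. By Theorem 3.1 i), statement b) holds for this region although a) does not.
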